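# The Jump in Robust Generalized Cross-Validation for Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust generalized cross-validation (RGCV) depends on a robustness parameter $\gamma$. Lukas suggested lowering $\gamma$ from 1 until the estimated regularization parameter shifts abruptly. We ask whether the estimate found immediately after such a jump is any good. We consider $n$ equally spaced data, a nontrivial solution with bounded penalty, and operators close to a convolution with eigenvalues decaying like $i^{-r}$, $r>2$, including smoothing splines of degree at least 3. The errors are Gaussian or linear, need not be stationary, and have an unknown covariance matrix that is bounded below. Suppose the covariances at lag $h$ are $o(h^{-2})$. We show that, with probability tending to 1, no value of $\gamma$ gives a fit with between $Cn^{1/(r+1)}$ and $cn$ degrees of freedom, and the first estimate below this gap has prediction error within a constant factor of the minimum. This guarantee fails if $o(h^{-2})$ is replaced by $O(h^{-2})$. A single constant serves for all AR(1) errors with nonnegative correlation, although every fixed $\gamma$ is inconsistent for some of them. When the covariances only have a summable bound, we find the exact value of $\gamma$ at which RGCV breaks down. We also give a data-driven robustness parameter, allowed to leave $(0,1]$, for which RGCV over a restricted range is asymptotically optimal.

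**Subject Classifications:** 65J20, 65J22, 62G08, 62M10

## 1 Introduction

Suppose that a function $f_0$ in a Hilbert space $W$ is observed through
$$y_i=L_if_0+\varepsilon_i,\qquad L_if=Kf(x_i),\qquad i=1,\dots,n,\tag{1.1}$$
where $K$ is a linear operator. The regularized solution $f_\lambda$ minimizes
$$n^{-1}\sum_{i=1}^n(L_if-y_i)^2+\lambda\|Pf\|_W^2,\tag{1.2}$$
where $P$ is an orthogonal projection with finite dimensional null space [15]. Write $\boldsymbol Lf=(L_1f,\dots,L_nf)^T$, define the influence matrix $A=A(\lambda)$ by $A\boldsymbol y=\boldsymbol Lf_\lambda$, and put $\mu_l=n^{-1}\operatorname{tr}A^l$. Generalized cross-validation (GCV) minimizes
$$V(\lambda)=n^{-1}\|(I-A)\boldsymbol y\|^2/(1-\mu_1)^2 .$$
The RGCV method of Lukas [11], found for splines by Robinson and Moyeed [14], minimizes $[\gamma+(1-\gamma)\mu_2]V$ for some $\gamma\in(0,1]$. Equivalently, it minimizes
$$U_k(\lambda)=(1+k\mu_2(\lambda))V(\lambda),\qquad k=(1-\gamma)/\gamma.\tag{1.3}$$

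To select $\gamma$, Section 3 of [11] outlines an informal procedure. One lowers $\gamma$ from 1 and watches the estimate of $\lambda$. If it makes a large shift, the new estimate is a candidate to replace the GCV estimate. If it moves continuously, GCV is trusted. As far as we know, this procedure has not been analysed. Our question is whether one can simply accept the estimate on which the jump lands.

There is good reason for doubt. Jumps of this kind are the basis of the minimal penalty method of Birgé and Massart [3], extended to linear smoothers by Arlot and Bach [2] and to density estimation with mixing data by Lerasle [10]. In that theory the jump marks the smallest penalty that avoids gross overfitting, and this penalty must be enlarged, typically doubled, before it is used.

The natural test case is correlated errors, where cross-validation can fail systematically [1, 7]. Remedies for direct data with stationary errors are given in [5, 6, 9]. For inverse problems, Lukas [12] showed that the "expected" estimate of a strong variant of RGCV has a near optimal rate, for a particular covariance model and a range of its parameter. For uncorrelated errors, good intervals for $\gamma$ are derived in [13]. We study the actual random minimizers of (1.3), for all $\gamma$ at once, without stationarity or a covariance model.

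Section 2 states our assumptions. The main restrictions are an equally spaced design, an operator close to a convolution with eigenvalue decay rate $r>2$, and a summable bound on the covariances. All results are asymptotic and concern the prediction error.

In Section 3 we expand the RGCV function. To first order, it stops penalizing variance at an explicit value $k_c$, which corresponds to the minimal penalty. The key observation is that the next term is a perfect square, whose sign favours overfitting. If the correlations decay fast enough, RGCV therefore remains at a grossly undersmoothed fit until $k$ is strictly beyond $k_c$. By the time it jumps, it has acquired the safety margin that the minimal penalty method has to add.

Section 4 contains the main results. Theorem 4.1 identifies the value of $k$ below which RGCV is inconsistent. Theorem 4.2 shows that, for covariances $o(h^{-2})$ at lag $h$, the jump lands on an estimate with bounded inefficiency. Theorem 4.3 shows that this can fail for covariances $O(h^{-2})$. Theorem 4.4 adapts the idea of [2, 3] to obtain inefficiency tending to 1, using a restricted range of $\lambda$ and allowing $k<0$. In Section 5 we show that the bound in Theorem 4.2 is uniform over AR(1) errors with nonnegative correlation.

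## 2 The regularized solution and framework for the analysis

### 2.1 Assumptions

The matrix $A(\lambda)$ is symmetric, with eigenvectors that do not depend on $\lambda$ and eigenvalues $\bar\lambda_i/(\bar\lambda_i+\lambda)$ (see [11, 15]). We set $\bar\lambda_i=\infty$ for the fixed number of unpenalized directions. If $g_i$ are the coordinates of $\boldsymbol g=\boldsymbol Lf_0$ in an orthonormal eigenbasis, then
$$n^{-1}\sum_i g_i^2/\bar\lambda_i=\min\{\|Pf\|_W^2:\boldsymbol Lf=\boldsymbol g\}\le\|Pf_0\|_W^2.\tag{2.1}$$

Let $\Sigma$ be the covariance matrix of the errors and put $\nu_l=n^{-1}\operatorname{tr}(\Sigma A^l)$. The prediction error $R(\lambda)=n^{-1}\|A\boldsymbol y-\boldsymbol g\|^2$ has expectation $ER=b^2+v$, where
$$b^2=n^{-1}\|(I-A)\boldsymbol g\|^2\le\lambda\|Pf_0\|_W^2,\qquad v=\nu_2 .$$
We write $R^*=\min ER$, and call $I_R(\lambda)=R(\lambda)/\min R$ the inefficiency.

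**Assumption 2.1** The errors are $\boldsymbol\varepsilon=H\boldsymbol\xi$, where $H$ is a matrix and the $\xi_j$ are independent with mean 0, variance 1 and uniformly bounded eighth moments. There are $c_0>0$ and a summable sequence $\Gamma_h$, both independent of $n$, such that $\Sigma\ge c_0I$ and $|\Sigma_{ij}|\le\Gamma_{|i-j|}$.

For $d>0$, let $A^\circ(d)$ be the circulant matrix with eigenvalue $a_j^\circ=(1+|j/d|^r)^{-1}$ at frequency $j$, $-n/2<j\le n/2$. Let $\|\cdot\|_1$ be the trace norm.

**Assumption 2.2** There are $r>2$, $\lambda_0>0$, $c_1>0$ and a decreasing function $\eta$ on $[1,\infty)$ with limit 0 such that $\bar\lambda_i\ge c_1n^{-r}$ for all $i$, and
$$\|A(\lambda_0d^{-r})-A^\circ(d)\|_1\le d\,\eta(d)+n^{-1}d^2\eta(n/d),\qquad 1\le d\le n .$$

**Assumption 2.3** The penalty $\|Pf_0\|_W$ is bounded, and $nR^*\to\infty$.

The last condition excludes essentially parametric cases such as $Pf_0=0$. Assumption 2.2 holds in the following examples, with $x_i=(i-\frac12)/n$.

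*Periodic deconvolution.* Suppose that $K$ and the penalty are translation invariant on the circle. Let the eigenvalues of the continuous problem be $\omega_j=\omega_{-j}>0$, with $\omega_j\sim\lambda_0|j|^{-r}$. Then $A$ is circulant and $\bar\lambda_j=\sum_l\omega_{j+ln}=\omega_j+O(n^{-r})$. The aliased terms change $A$ by $O(n(d/n)^r)$ in trace norm. Replacing $\omega_j$ by $\lambda_0|j|^{-r}$ changes it by $o(d)$.

*Smoothing splines of degree $2m-1\ge3$.* Here $r=2m$. Restricting (1.2) to a subspace of codimension $q$ changes $A$ by a matrix of rank at most $q$ and norm at most 1. So $A$ is within trace norm $m$ of the periodic influence matrix. Interpolation by disjoint bumps of width $1/n$ gives $\bar\lambda_i\ge c_1n^{-r}$.

*Estimation of a second derivative.* The continuous version of the example in [11] is smoothing with penalty $\int(g''')^2$ under three boundary conditions. The same argument applies with $r=6$.

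Throughout, we identify $\lambda\in[0,\infty]$ with
$$d=(\lambda_0/\lambda)^{1/r}\qquad\text{and}\qquad\alpha=d/n,$$
defining all functions at the endpoints by continuity. Constants $c,C>0$ may depend on everything in the assumptions, while $c_K,C_K$ depend only on Assumption 2.2. We take $n$ to be large, and enlarge $\eta$ so that $\eta(t)\ge t^{-1}+t^{2-r}$. Finally, put
$$\sigma^2=n^{-1}\operatorname{tr}\Sigma,\qquad\tau^2=n^{-1}\sum_{i,j}\Sigma_{ij},\qquad\rho=\tau^2/\sigma^2,\qquad\kappa=r/(r-1).$$
Thus $\tau^2$ is the long-run variance. The quantities $\sigma^2,\tau^2,\rho$ may depend on $n$, but they lie between positive constants.

### 2.2 Traces and random terms

Let $\beta_l=\int_{\mathbb R}(1+|t|^r)^{-l}dt$. Integration by parts gives $\beta_1=\kappa\beta_2$. With $p=\min\{2,r/2\}>1$, define
$$e=\eta(d)+\alpha\,\eta(1/\alpha),\qquad\Delta(\alpha)=\sum_{h\ge1}\Gamma_h\min\{1,(h\alpha)^p\}.$$
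Then $\Delta(\alpha)\to0$ as $\alpha\to0$. Splitting the sum at $h=1/\alpha$ shows that
$$\Gamma_h=o(h^{-2})\quad\text{implies}\quad\Delta(\alpha)=o(\alpha).\tag{2.2}$$

**Lemma 2.1** *Under Assumptions 2.1 and 2.2, for $1\le d\le n$ and $l=1,2$,*
$$|\mu_l-\beta_l\alpha|\le C_K\alpha e,\qquad|\nu_l-\tau^2\beta_l\alpha|\le C_K\alpha\big(\|\Sigma\|e+\Delta(\alpha)\big).$$

**Proof** We have $\|A^l-(A^\circ)^l\|_1\le2de$, so it suffices to treat $A^\circ$. Comparison with an integral gives $\sum_j(a_j^\circ)^l=\beta_ld+O(1+d\alpha^{r-1})$, which proves the first bound. Next,
$$\operatorname{tr}(\Sigma(A^\circ)^l)=\sum_j(a_j^\circ)^lS_n(j/n),\qquad S_n(t)=n^{-1}\sum_{i,i'}\Sigma_{ii'}\cos2\pi t(i-i').\tag{2.3}$$
Since $S_n(0)=\tau^2$,
$$|S_n(j/n)-\tau^2|\le2\sum_{h\ge1}\Gamma_h(1-\cos(2\pi hj/n))\le C_K(1+|j/d|^p)\Delta(\alpha).$$
Because $r-p>1$, we have $\sum_ja_j^\circ(1+|j/d|^p)\le C_Kd$, and the second bound follows. □

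By Lemma 2.1 and monotonicity in $d$, there is a constant $d_0$ such that
$$\mu_1\le C_K(1+d)/n\quad\text{for all }d,\qquad\mu_2\ge c_K\min\{\alpha,1\}\quad\text{for }d\ge d_0.\tag{2.4}$$
Also $c_0\mu_2\le v\le C\mu_2$. Taking $d=n^{1/(r+1)}$ and using Assumption 2.3 gives $R^*\le Cn^{-r/(r+1)}$.

Define
$$X_l=n^{-1}\boldsymbol\varepsilon^TA^l\boldsymbol\varepsilon-\nu_l,\qquad Y_l=n^{-1}\boldsymbol\varepsilon^T(I-A)^l\boldsymbol g,\qquad V_0=\frac{n^{-1}\operatorname{tr}(\Sigma(I-A)^2)}{(1-\mu_1)^2}.$$
The Cauchy–Schwarz inequality gives $V_0\ge c_0$. The next lemma uses the standard argument for ordered smoothers [4, 8].

**Lemma 2.2** *Under Assumptions 2.1–2.3, the following limits hold in probability.*

(a) *$\sup_\lambda(|X_l|+|Y_l|)/ER\to0$ for $l=1,2$, and $\sup_\lambda|R/ER-1|\to0$.*

(b) *$\sup_{\alpha\ge\alpha_0}|V-V_0|\to0$ for each fixed $\alpha_0>0$.*

**Proof** Whittle's inequalities [16] bound the fourth moment of a centred linear or quadratic form in $\boldsymbol\xi$ by a constant times the fourth power of the Euclidean norm of its coefficients. Since $\|\Sigma\|\le C$,
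$$E(\boldsymbol w^T\boldsymbol\varepsilon)^4\le C\|\boldsymbol w\|^4,\qquad E(\boldsymbol\varepsilon^TB\boldsymbol\varepsilon-\operatorname{tr}\Sigma B)^4\le C\|B\|_F^4 .$$
Let $Z=nX_l$ and $s=\operatorname{tr}A^{2l}$, or let $Z=nY_l$ and $s=\|(I-A)^l\boldsymbol g\|^2$. In the eigenbasis, the coefficients of $Z$ have fixed signs and their moduli all move in the same direction with $\lambda$. Their squared distance at two values of $\lambda$ is therefore at most $|s-s'|$. Hence $E|Z(s)-Z(s')|^4\le C|s-s'|^2$, and Kolmogorov's chaining argument gives
$$E\sup_{s\le T}Z^4\le CT^2.\tag{2.5}$$

Now $s\le CnER$. Splitting according to $2^jR^*\le ER<2^{j+1}R^*$, we obtain
$$\Pr\Big(\sup_\lambda|Z|/(nER)>\epsilon\Big)\le C\epsilon^{-4}\sum_{j\ge0}(2^jnR^*)^{-2}\to0 .$$
Since $R-ER=X_2-2Y_1+2Y_2$, this proves (a).

For (b), we may take $\alpha_0$ so small that $\mu_1\le1/2$ at $\alpha_0$. The matrix $D=(I-A)/(n^r\lambda)$ has eigenvalues $n^{-r}(\bar\lambda_i+\lambda)^{-1}\le1/c_1$, which increase with $\alpha$. Thus $n^{-1}\operatorname{tr}D\ge\alpha_0^r/(2\lambda_0)$ for $\alpha\ge\alpha_0$, and
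$$V=n^{-1}\|D\boldsymbol y\|^2/(n^{-1}\operatorname{tr}D)^2 .$$
By (2.1), $n^{-1}\|D\boldsymbol g\|^2\le Cn^{-r}$. The argument for (2.5) gives $\sup|\boldsymbol\varepsilon^TD^2\boldsymbol\varepsilon-\operatorname{tr}\Sigma D^2|=O_p(\sqrt n)$. The cross term is handled by the Cauchy–Schwarz inequality. □

## 3 The path of RGCV estimates

For $k\ge0$, let $\hat\lambda_k$ be the largest minimizer of $U_k$ over $[0,\infty]$. If $k'>k$, the factor $(1+k'\mu_2)/(1+k\mu_2)$ is strictly decreasing in $\lambda$, so $\hat\lambda_{k'}\ge\hat\lambda_k$. A limit of minimizers is a minimizer, so the path $k\mapsto\hat\lambda_k$ is also right continuous.

We make the procedure of [11] automatic by defining the *jump estimate*
$$\hat\lambda_J=\hat\lambda_{\hat k},\qquad\hat k=\min\{k\ge0:\operatorname{tr}A(\hat\lambda_k)\le\sqrt n\},\tag{3.1}$$
with $\hat\lambda_J=\infty$ if the set is empty. Theorem 4.2 will show that the level $\sqrt n$ is immaterial under its assumptions.

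Assumptions 2.1–2.3 hold throughout this section. Define
$$k_c=(2\kappa-1)\rho-2\kappa=\frac{(r+1)\rho-2r}{r-1},\qquad\theta(k)=\frac{k-k_c}{\rho},\qquad R_\theta=b^2+\theta v.\tag{3.2}$$
For uncorrelated errors, $\theta(k)=1/\gamma$, and $\gamma R_\theta$ is the robust risk of [11]. The following first order expansion is of the kind derived for kernel smoothers in [1, 5].

**Lemma 3.1** *Let $\hat\sigma^2=n^{-1}\|\boldsymbol\varepsilon\|^2$. Uniformly for $k$ in a bounded subset of $\mathbb R$ and $\alpha$ below a small constant,*
$$|U_k-\hat\sigma^2-R_{\theta(k)}|\le\big[C(\alpha+\Delta(\alpha))+o_p(1)\big]ER .$$

**Proof** We have $\hat\sigma^2=\sigma^2+o_p(1)$,
$$n^{-1}\|(I-A)\boldsymbol y\|^2=\hat\sigma^2+b^2-2\nu_1+\nu_2-2X_1+X_2+2Y_2,$$
and $(1+k\mu_2)(1-\mu_1)^{-2}=1+2\mu_1+k\mu_2+O(\mu_1^2)$. By Lemma 2.2(a),
$$U_k-\hat\sigma^2=b^2+\big[\sigma^2(2\mu_1+k\mu_2)-2\nu_1+\nu_2\big]+O(\mu_1b^2+\mu_1^2)+o_p(ER+\mu_1).$$
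Put $d_n=(nR^*)^{1/2}\to\infty$. If $d\le d_n$, all the $\mu_l$ and $\nu_l$ are $O(d_n/n)=o(R^*)$, and the claim follows.

If $d>d_n$, then $\mu_1\le C\alpha\le Cv$ and $e\le C\alpha+o(1)$. By Lemma 2.1, both $\theta(k)v$ and the term in square brackets equal $(k-k_c)\sigma^2\beta_2\alpha+O(\alpha(e+\Delta))$. The claim follows in this case too. □

Let $\Lambda_n=\{\lambda:\operatorname{tr}A\le\sqrt n\}$.

**Lemma 3.2** *Fix $0<\theta_1<\theta_2$. There are $\alpha_0>0$ and $C$ such that the following holds with probability tending to 1, uniformly over real $k$ with $\theta=\theta(k)\in[\theta_1,\theta_2]$. If $\hat\lambda$ minimizes $U_k$ over $[0,\infty]$ or over $\Lambda_n$, and has $\alpha\le\alpha_0$, then*
$$\operatorname{tr}A(\hat\lambda)\le Cn^{1/(r+1)},\qquad R_\theta(\hat\lambda)\le(1+o_p(1))\min R_\theta,\qquad I_R(\hat\lambda)\le\max\{\theta,1/\theta\}+o_p(1).\tag{3.3}$$

**Proof** We have
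$$\min\{1,\theta\}ER\le R_\theta\le\max\{1,\theta\}ER.\tag{3.4}$$
So a minimizer $\lambda_\theta$ of $R_\theta$ has $v\le CR^*$. By (2.4), it has $d\le Cn^{1/(r+1)}$ and lies in $\Lambda_n$.

Choose $\alpha_0$ so that $C(\alpha_0+\Delta(\alpha_0))\le\min\{1,\theta_1\}/4$ in Lemma 3.1. Then $U_k(\hat\lambda)\le U_k(\lambda_\theta)$ implies $R_\theta(\hat\lambda)\le CR^*$, and (2.4) gives the first bound. In particular $\alpha\to0$ at $\hat\lambda$, so another application of Lemma 3.1 gives the second bound. The third follows from (3.4) and Lemma 2.2(a). □

To treat fits whose degrees of freedom are proportional to $n$, define $\Phi=(\sigma^2/V_0-1)/\mu_2$. Then
$$(1+k\mu_2)V_0=\sigma^2+(k-\Phi)\mu_2V_0.\tag{3.5}$$
So $\Phi(\lambda)$ is the value of $k$ needed to raise the noise part of the criterion at $\lambda$ to the level $\sigma^2$. Put
$$k_*=\max\Big\{0,\ \sup_{d\ge\sqrt n}\Phi\Big\}.\tag{3.6}$$

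**Lemma 3.3** *Let $\bar\rho=\|\Sigma\|/\sigma^2$, $u=(2\kappa-1)\rho$ and $z=\beta_2\alpha$. For $\sqrt n\le d\le c_Kn/\bar\rho$, we have $uz\le1/2$ and*
$$\Big|\Phi-k_c-\frac{(k_c+\kappa)^2z}{1-uz}\Big|\le C_K\big(\bar\rho e+\Delta(\alpha)/\sigma^2\big).\tag{3.7}$$
*Moreover, $k_c-o(1)\le k_*\le C$.*

**Proof** With $Q=(2\nu_1-\nu_2)/\sigma^2$, we have $V_0=\sigma^2(1-Q)/(1-\mu_1)^2$, and so
$$\Phi=\frac{Q-2\mu_1+\mu_1^2}{\mu_2(1-Q)}.\tag{3.8}$$
Since $0\le Q\le2\bar\rho\mu_1$, a small $c_K$ ensures that $Q$ and $uz$ are at most $1/2$. Lemma 2.1 gives
$$\mu_2=z(1+O(e)),\qquad\mu_1=\kappa z(1+O(e)),\qquad Q=z\big(u+O(\bar\rho e+\Delta/\sigma^2)\big).$$
Up to the error in (3.7), $\Phi$ therefore equals
$$\frac{u-2\kappa+\kappa^2z}{1-uz}=u-2\kappa+\frac{(u-\kappa)^2z}{1-uz}.$$
As $u-2\kappa=k_c$, this proves (3.7).

Taking $d=\sqrt n$ gives $k_*\ge k_c-o(1)$. The function $\Phi$ is bounded on the range of (3.7), and beyond it $\Phi\le\sigma^2/(c_0\mu_2)\le C$. □

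The square in (3.7) arises because the RGCV penalty multiplies the residual sum of squares. As correlated noise is absorbed into the fit, the residuals shrink and the penalty weakens with them.

## 4 Asymptotic properties of the jump

### 4.1 The breakdown point

**Theorem 4.1** *Suppose that Assumptions 2.1–2.3 hold and fix $\epsilon\in(0,1)$. With probability tending to 1, and with constants depending on $\epsilon$:*

(a) *for all $k\in[k_*+\epsilon,\,k_*+1/\epsilon]$, the estimate $\hat\lambda_k$ satisfies (3.3) with $\theta=\theta(k)$;*

(b) *for all $k\in[0,\,k_*-\epsilon]$, we have $\operatorname{tr}A(\hat\lambda_k)\ge cn$ and $R(\hat\lambda_k)\ge c$.*

*In particular, $\hat k-k_*\to0$ in probability.*

**Proof** (a) By Lemma 3.3, $\theta(k)$ lies between positive constants. Take $\alpha_0$ from Lemma 3.2. By (3.5), (2.4) and Lemma 2.2(b), uniformly for $\alpha\ge\alpha_0$,
$$U_k\ge\sigma^2+c\epsilon\alpha_0-o_p(1).$$
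At a minimizer of $ER$, Lemma 3.1 gives $U_k=\sigma^2+o_p(1)$. Hence $\hat\lambda_k$ has $\alpha<\alpha_0$, and Lemma 3.2 applies.

(b) In this case $k_*$ equals the supremum in (3.6). By (3.7), there is a fixed $\alpha_1>0$ such that $|\Phi-k_c|\le\epsilon/8$ for $\sqrt n\le d\le\alpha_1n$. So some $\lambda_1$ with $\alpha\ge\alpha_1$ has $\Phi(\lambda_1)\ge k_*-\epsilon/2$. By (3.5) and Lemma 2.2(b),
$$U_k(\lambda_1)\le\sigma^2-c\epsilon\alpha_1+o_p(1).$$
For any small fixed $\alpha_2$, Lemma 3.1 gives $U_k\ge\sigma^2-C\alpha_2-o_p(1)$ on $\alpha\le\alpha_2$. If $\alpha_2$ is small enough, $\hat\lambda_k$ must therefore have $\alpha>\alpha_2$. Now use (2.4) and Lemma 2.2(a). □

### 4.2 Where the jump lands

Theorem 4.1 leaves open what happens at $\hat k$ itself, where $\theta(\hat k)$ could tend to 0. The next result rules this out.

**Theorem 4.2** *Suppose that Assumptions 2.1–2.3 hold and $\Gamma_h=o(h^{-2})$. There are constants $c,C>0$ such that:*

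(a) *with probability tending to 1, there is no $k\ge0$ for which*
$$Cn^{1/(r+1)}<\operatorname{tr}A(\hat\lambda_k)<cn;$$

(b) *$\theta_*=(k_*-k_c)/\rho$ lies in $[c,C]$ for all large $n$, and*
$$I_R(\hat\lambda_J)\le\max\{\theta_*,1/\theta_*\}+o_p(1).$$

**Proof** We first show that, for some fixed $\delta>0$,
$$k_*\ge k_c+\delta.\tag{4.1}$$
If $k_c\le-1/2$, this holds with $\delta=1/2$ because $k_*\ge0$. Otherwise $(k_c+\kappa)^2\ge1/4$, and (3.7) gives
$$\Phi\ge k_c+\beta_2\alpha/4-C\big(\alpha\eta(1/\alpha)+\Delta(\alpha)+\eta(d)\big).$$
By (2.2), $\alpha\eta(1/\alpha)+\Delta(\alpha)=o(\alpha)$. Fix a sufficiently small $\alpha$. Then $\eta(d)=\eta(n\alpha)\to0$, so $\Phi\ge k_c+\beta_2\alpha/8$ for large $n$. This proves (4.1), and with Lemma 3.3 it gives the bounds on $\theta_*$.

For $k\in[k_*-\delta/2,\,k_*+1]$, the values $\theta(k)$ now lie between positive constants. Apply Lemma 3.2 on this interval. For each $k\ge0$ in it, either $\hat\lambda_k$ has $\alpha>\alpha_0$, so that $\operatorname{tr}A\ge cn$, or it satisfies (3.3). Smaller values of $k$ are covered by Theorem 4.1(b). Larger values are covered by Theorem 4.1(a) and the monotonicity of the path. This proves (a).

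Finally, $\hat k=k_*+o_p(1)$, and $\hat\lambda_J\in\Lambda_n$ has $\alpha\le\alpha_0$. Since Lemma 3.2 is uniform in $k$, it applies at $\hat k$ and gives (b). □

Under these assumptions, both parts of the advice in [11] are therefore correct with probability tending to 1. If the path jumps across the gap in (a), GCV has failed and the landing point has bounded inefficiency. If it does not, and in particular if it is continuous, then $\hat k=0$ and GCV itself has bounded inefficiency. Any level inside the gap may replace $\sqrt n$ in (3.1) without changing the estimate.

For uncorrelated errors with constant variance, $V_0\ge\sigma^2$, so $k_*=0$ and $\theta_*=1$. The jump estimate is then asymptotically optimal.

### 4.3 Sharpness of the decay condition

We write $a\approx b$ if $a/b$ lies between positive constants.

**Theorem 4.3** *Suppose that Assumption 2.2 holds, $\|Pf_0\|_W$ is bounded, and $b^2(\lambda)\approx\lambda^2$ for $n^{-1}\le\lambda\le1$. There is a stationary Gaussian error sequence satisfying Assumption 2.1 with $\Gamma_h=O(h^{-2})$ for which $I_R(\hat\lambda_J)\to\infty$ in probability.*

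The condition on $b^2$ holds, for example, if $Kf_0(x)=\cos2\pi x$ in the periodic case. It implies $R^*\approx n^{-2r/(2r+1)}$, and hence Assumption 2.3.

**Proof** For a large constant $M\ge12$, take the spectral density
$$S(t)=1+3(1-M|t|)_+,\qquad|t|\le1/2 .$$
The covariance at lag $h\ge1$ is $3M\sin^2(\pi h/M)/(\pi h)^2$. Also $I\le\Sigma\le4I$ and $\sigma^2=1+3/M$. The functions $S_n$ in (2.3) are the Fejér means of $S$, so they converge uniformly to $S$. Hence $\tau^2\to4$, and $k_c\ge\rho-2\ge1$ for large $n$.

We claim that $k_*=k_c+o(1)$ if $M$ is large enough. In proving this, all constants are independent of $M$.

Since $V_0\ge1$, we have $\Phi\le3/(M\mu_2)$. By (2.4), there is a constant $B\ge1$ such that, if $M\ge B$, then $\Phi\le1\le k_c$ for all $\alpha\ge B/M$.

Now let $\sqrt n\le d\le Bn/M$, with $M$ large. From (3.8) and the first bound in Lemma 2.1,
$$\Phi=Q/(\beta_2\alpha)-2\kappa+O(\alpha)+o(1).$$
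By Assumption 2.2 and (2.3),
$$\sigma^2Q=n^{-1}\sum_j\big(2a_j^\circ-(a_j^\circ)^2\big)\big[4-3\min\{M|j|/n,1\}\big]+O(\alpha^2)+o(1)\alpha .$$
At least $d/2$ indices satisfy $d/2\le|j|\le d$. For each of them, $2a_j^\circ-(a_j^\circ)^2\ge1/2$ and $\min\{M|j|/n,1\}\ge M\alpha/(2B)$. Therefore
$$\sigma^2Q\le4(2\kappa-1)\beta_2\alpha-\frac{3M}{8B}\alpha^2+C\alpha^2+o(1)\alpha .$$
It follows that $\Phi\le k_c-(cM/B-C)\alpha+o(1)$. Taking $M$ large and using Lemma 3.3 proves the claim.

Fix this $M$ and a small $\epsilon>0$, and put $k=k_*+\epsilon$. Then $\theta(k)\le\epsilon$ for large $n$. By Theorem 4.1(a), with probability tending to 1 we have $\hat\lambda_J\le\hat\lambda_k$ and
$$b^2(\hat\lambda_k)\le2\min(b^2+\epsilon v)\le C(\epsilon/n)^{2r/(2r+1)},$$
where $C$ does not depend on $\epsilon$. Thus $\hat\lambda_J\le C(\epsilon/n)^{r/(2r+1)}$, and (2.4) gives
$$v(\hat\lambda_J)\ge c\,\epsilon^{-1/(2r+1)}R^*.$$
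Since $\epsilon$ is arbitrary, Lemma 2.2(a) completes the proof. □

### 4.4 An asymptotically optimal robustness parameter

The value $k_c$ can be recovered by removing the distant minimum from consideration. For $k\ge-2\kappa$, let $\tilde\lambda_k$ be the largest minimizer of $U_k$ over $\Lambda_n$. Define
$$\tilde k=\inf\{k\ge-2\kappa:\operatorname{tr}A(\tilde\lambda_k)\le\sqrt n/2\},\qquad k_{\rm opt}=\frac{2r}{r+1}(1+\tilde k).\tag{4.2}$$
In terms of $\tilde\gamma=1/(1+\tilde k)$, this says that
$$\gamma_{\rm opt}=\frac{\tilde\gamma}{\tilde\gamma+2r/(r+1)}.$$
This formula plays the role of the doubling rule in [3]. Negative values of $k$, which lie outside the range in [11], are needed when the correlation is weak or negative.

**Theorem 4.4** *Under Assumptions 2.1–2.3, $\tilde k-k_c\to0$ and $I_R(\tilde\lambda_{k_{\rm opt}})\to1$ in probability.*

**Proof** Fix a small $\epsilon>0$, and note that $k_c\ge-2\kappa+c$. Lemma 3.2 at $k=k_c+\epsilon$ gives $\tilde k\le k_c+\epsilon$ with probability tending to 1.

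Let $-2\kappa\le k\le k_c-\epsilon$, so that $\theta=\theta(k)\le-c\epsilon$. Define $\lambda_1$ by $\operatorname{tr}A(\lambda_1)=\sqrt n$, and put $v_1=v(\lambda_1)$. Lemma 2.1 gives $v_1\sim\tau^2/(\kappa\sqrt n)$, while $b^2(\lambda_1)=O(n^{-r/2})=o(v_1)$. By Lemma 3.1,
$$U_k(\lambda_1)-\hat\sigma^2=(\theta+o_p(1))v_1 .$$
If $\operatorname{tr}A\le\sqrt n/2$, then $v\le(1/2+o(1))v_1$, and the same lemma gives
$$U_k-\hat\sigma^2\ge(\theta/2-o_p(1))v_1 .$$
As $\theta$ is negative, no such $\lambda$ is a minimizer. These estimates are uniform in $k$, so $\tilde k\ge k_c-\epsilon$ with probability tending to 1.

By (3.2), $2r(1+k_c)/(r+1)=k_c+\rho$. Hence $\theta(k_{\rm opt})\to1$ in probability, and Lemma 3.2 gives the result. □

## 5 Autoregressive errors

Consider Gaussian AR(1) errors with $\Sigma_{ij}=\phi^{|i-j|}$, $0\le\phi<1$. Put $\rho_\infty=(1+\phi)/(1-\phi)$. Then $\sigma^2=1$, $\rho_\infty^{-1}I\le\Sigma\le\rho_\infty I$, and both $\rho$ and $\bar\rho$ tend to $\rho_\infty$.

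Since $k_*\ge k_c-o(1)$, Theorem 4.1 shows that RGCV with fixed $k$ is inconsistent whenever
$$\rho_\infty>\frac{2r+(r-1)k}{r+1}.$$
For cubic splines, this happens for GCV if $\phi>3/13$, and for $\gamma=0.3$ if $\phi>1/2$. The parameter in (4.2) converges in probability to $\gamma=3(1-\phi)/(3+13\phi)$. So no fixed $\gamma$ is suitable for all $\phi$. The jump estimate, in contrast, has a single asymptotic bound.

**Corollary 5.1** *Suppose that Assumption 2.2 holds. There is a constant $C_K$ such that, for every fixed $\phi\in[0,1)$ and every $f_0$ satisfying Assumption 2.3,*
$$\Pr\big(I_R(\hat\lambda_J)\le C_K\big)\to1 .$$

**Proof** By Theorem 4.2, it suffices to show that $c_K\le\theta_*\le C_K$ for large $n$. We have
$$\Delta(\alpha)\le\alpha^p\sum_hh^p\phi^h\le C_K\rho_\infty(\rho_\infty\alpha)^p,\qquad k_c+\kappa\ge(\kappa-1)\rho .$$
At $\alpha=\epsilon/\rho_\infty$, (3.7) therefore gives
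$$(\Phi-k_c)/\rho_\infty\ge c_K\epsilon-C_K\big(\epsilon^p+\epsilon\eta(1/\epsilon)\big)-o(1).$$
A small $\epsilon$, chosen independently of $\phi$, yields $\theta_*\ge c_K$.

For the upper bound, we show that $\Phi\le C_K\rho_\infty$ whenever $d\ge\sqrt n$. On the range of Lemma 3.3 this follows from (3.7). For $\alpha\ge c_K/\rho_\infty$ we use $\Phi\le1/(\mu_2V_0)$, so it is enough to prove
$$V_0\ge c_K/(\rho_\infty\min\{\alpha,1\}).\tag{5.1}$$
When $\alpha$ exceeds a constant depending only on the operator, (5.1) follows from $V_0\ge1/\rho_\infty$.

For smaller $\alpha$, let $T$ be the tridiagonal matrix with rows $(-1,2,-1)$. The explicit tridiagonal form of $\Sigma^{-1}$ gives $\Sigma^{-1}\le\rho_\infty^{-1}I+\rho_\infty T$. So the $i$th largest eigenvalue of $\Sigma$ is at least $(\rho_\infty^{-1}+\rho_\infty\pi^2i^2/n^2)^{-1}$. By (2.4), at most $q=\lceil C_Kd\rceil$ eigenvalues of $A$ exceed $1/2$, and we may assume $2q\le n$. Ky Fan's minimum principle now gives
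$$V_0\ge\frac1{4n}\sum_{i=q+1}^{2q}\frac1{\rho_\infty^{-1}+\rho_\infty\pi^2i^2/n^2}\ge\frac{c_K}{\rho_\infty\alpha},$$
where we used $\rho_\infty\alpha\ge c_K$. This proves (5.1). Hence $k_*\le C_K\rho_\infty$, and since $k_c\ge-2\kappa$, we obtain $\theta_*\le C_K$. □

## References

[1] Altman, N.S.: Kernel smoothing of data with correlated errors. J. Amer. Statist. Assoc. **85**, 749-759 (1990)

[2] Arlot, S., Bach, F.: Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884 (2009)

[3] Birgé, L., Massart, P.: Minimal penalties for Gaussian model selection. Probab. Theory Related Fields **138**, 33-73 (2007)

[4] Cao, Y., Golubev, Y.: On oracle inequalities related to smoothing splines. Math. Methods Statist. **15**, 398-414 (2006)

[5] Chu, C.K., Marron, J.S.: Comparison of two bandwidth selectors with dependent errors. Ann. Statist. **19**, 1906-1918 (1991)

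[6] Hall, P., Lahiri, S.N., Polzehl, J.: On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. Ann. Statist. **23**, 1921-1936 (1995)

[7] Hart, J.D.: Kernel regression estimation with time series errors. J. Roy. Statist. Soc. Ser. B **53**, 173-187 (1991)

[8] Kneip, A.: Ordered linear smoothers. Ann. Statist. **22**, 835-866 (1994)

[9] Krivobokova, T., Serra, P., Rosales, F., Klockmann, K.: Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948 (2018)

[10] Lerasle, M.: Optimal model selection for density estimation of stationary data under various mixing conditions. Ann. Statist. **39**, 1852-1877 (2011)

[11] Lukas, M.A.: Robust generalized cross-validation for choosing the regularization parameter. Inverse Problems **22**, 1883-1902 (2006)

[12] Lukas, M.A.: Robust GCV choice of the regularization parameter for correlated data. J. Integral Equations Appl. **22**, 519-547 (2010)

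[13] Lukas, M.A., de Hoog, F.R., Anderssen, R.S.: Performance of robust GCV and modified GCV for spline smoothing. Scand. J. Statist. **39**, 97-115 (2012)

[14] Robinson, T., Moyeed, R.: Making robust the cross-validation choice of smoothing parameter in spline smoothing regression. Commun. Statist.-Theory Meth. **18**, 523-539 (1989)

[15] Wahba, G.: Spline Models for Observational Data. SIAM, Philadelphia, 1990

[16] Whittle, P.: Bounds for the moments of linear and quadratic forms in independent variables. Theory Probab. Appl. **5**, 302-305 (1960)
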